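\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Efficient weights for regression estimators\\ of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail index can be estimated by a weighted regression of the log empirical quantiles $\log Q_n(1-s)$, $a\le s\le b$, on $\log s$ and $p$ cosines. The errors of this regression are strongly correlated, while the weight matrix is diagonal and nonnegative. We ask whether such weights can nevertheless reach the Cram\'er--Rao bound for the order statistics used. In the Pareto model they can on every interval $[a,b]\subset(0,\tau]$ if and only if $\tau\le\tau_p$. The threshold depends on parity: $\tau_p=1/2$ for even $p$, whereas $\tau_p<1/2$ and $\tau_p\to1/4$ along odd $p$. Below the threshold, at and near the Pareto model, the generalized least squares estimator of the tail index is, for large samples, itself a weighted least squares estimator with explicit nonnegative weights. For general parameter values we give a necessary and sufficient condition for efficiency and show that it can fail.
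\end{abstract}

\noindent\emph{Keywords:} tail index, weighted least squares, efficiency, Chebyshev system, quantile process.

\section{Introduction and main results}

Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered sample from a distribution function $F$ with quantile function $Q$, and put $Q_n(s)=X_{\lceil ns\rceil,n}$. The upper tail of $F$ has tail index $\alpha>0$ if $Q(1-s)=s^{-\alpha}L(s)$ with $L$ slowly varying at zero. Thus $\alpha$ is the limiting slope of $\log Q(1-s)$ against $-\log s$. \citet{KR} and \citet{SS} estimated this slope by least squares, and \citet{BVT} and \citet{V99} studied weighted versions and the choice of their weights. Generalized least squares leads to the estimator of \citet{Hill}; see \citet{AM}.

Building on \citet{HM}, \citet{AV} included $L$ in the regression; see also \citet{ASV}. Their model is
\begin{equation}\label{model}
\log Q(1-s)=-\alpha\log s+\theta_0+2\sum_{k=1}^p\theta_k\cos(2\pi ks)=\beta^\top z(s),\qquad 0<s<1,
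\end{equation}
where $\beta=(\alpha,\theta_0,\dots,\theta_p)^\top$ and
\[z(s)=(-\log s,\,1,\,2\cos2\pi s,\dots,2\cos2\pi ps)^\top.\]
Here $p\ge1$ is the number of fitted cosines, their $\widetilde p$. The \emph{Pareto model} is the case $\theta_1=\dots=\theta_p=0$. We write $\U$ for the span of the components of $z$, and $\T\subset\U$ for the cosine polynomials of degree at most $p$. We fix $0<a<b<1$ and assume throughout that
\[g(s):=-\frac{d}{ds}\log Q(1-s)=\frac\alpha s+4\pi\sum_{k=1}^pk\theta_k\sin(2\pi ks)>0\quad\text{on }[a,b].\]

For $\lceil na\rceil\le j\le\lfloor nb\rfloor$ let $s_j=j/n$ and $y_j=\log Q_n(1-s_j)$. Let $X$ be the matrix with rows $z(s_j)^\top$, let $W=\operatorname{diag}(w_j)$ with $w_j\ge0$, and let $e_1=(1,0,\dots,0)^\top$. The weighted least squares (WLS) estimator is
\[\widehat\alpha_n^{(W)}=e_1^\top(X^\top WX)^{-1}X^\top Wy.\]
By a \emph{weight function} we mean a nonnegative Riemann integrable $R$ for which $M=\int_a^bzz^\top R\,ds$ is invertible. Put $G_R=R\,e_1^\top M^{-1}z$. For a finite signed measure $\mu$ on $[a,b]$ define
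\[V(\mu)=\iint C(s,t)\,d\mu(s)\,d\mu(t),\qquad C(s,t)=g(s)g(t)(s\wedge t-st).\]
For $w_j=R(s_j)$, Theorem 1 of \citet{AV} gives the limit law $N(0,V_R)$ for $\sqrt n(\widehat\alpha_n^{(W)}-\alpha)$, where $V_R=V(G_R\,ds)$. In their simulations a linear weight function does better than a constant one. We ask how far this can go: \emph{can the weights alone make the estimator efficient?}

The benchmark comes from the classical theory of linear functions of order statistics \citep{CGJ,Parzen}. For Lipschitz functions $\phi,\chi$ on $[a,b]$ set
\begin{equation}\label{info}
I(\phi,\chi)=\frac{\phi(a)\chi(a)}{a\,g^2(a)}+\int_a^b\Big(\frac\phi g\Big)'\Big(\frac\chi g\Big)'ds+\frac{\phi(b)\chi(b)}{(1-b)g^2(b)}.
\end{equation}
If $\log Q(1-\cdot)$ is moved in the direction $\phi$, then the survival function at the fixed point $Q(1-s)$ has derivative $\phi(s)/g(s)$. Hence $J=(I(z_i,z_k))_{i,k}$ is the Fisher information matrix of an observation censored below $Q(1-b)$ and above $Q(1-a)$. The Cram\'er--Rao bound for $\alpha$ is
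\[V^*=e_1^\top J^{-1}e_1.\]
With $\phi^*=e_1^\top J^{-1}z$ and $\psi^*=\phi^*/g$, define $\mu^*=A\delta_a+G^*ds+B\delta_b$ by
\begin{equation}\label{mustar}
A=\frac{\psi^*(a)/a-\psi^{*\prime}(a)}{g(a)},\quad G^*=-\frac{\psi^{*\prime\prime}}g,\quad B=\frac{\psi^*(b)/(1-b)+\psi^{*\prime}(b)}{g(b)}.
\end{equation}
The statistic $\int\log Q_n(1-s)\,d\mu^*(s)$ has asymptotic variance $V^*$.

Minimizing $V_R$ is a $c$-optimal design problem with correlated errors, and such problems are in general not convex. \citet{DPZ13} gave a necessary condition for $c$-optimality, and found optimal designs when the regressors are eigenfunctions of the covariance operator. \citet{DPZ16} reached the best linear variance for a broad class of Markov errors. They used signed weights for one parameter, following \citet{Nather}, and matrix weights for several parameters. Neither device is allowed here. We borrow their idea of obtaining weights by dividing the best linear coefficients by a regression function; the difficulty is to make the quotient nonnegative. The role of sign patterns in weighted regression is also familiar from \citet{GL}.

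\begin{thm}\label{crit}
We always have $\inf_RV_R\ge V^*$. Equality holds if and only if there is a nonzero $\phi\in\U$ such that $\phi\,d\mu^*$ is a nonnegative measure.
\end{thm}

To state the main result, let
\[u(x)=\frac1{\sqrt{1-x^2}\,\arccos x},\qquad -1<x<1.\]
For odd $p$ the derivative $u^{(p)}$ has exactly one zero, which we call $\xi_p$. For even $p$ put $\xi_p=-1$. Define
\[\tau_p=\frac{\arccos\xi_p}{2\pi}.\]
Thus $\tau_p=1/2$ for even $p$. For odd $p$ we have $1/4<\tau_p<1/2$, $\tau_1\approx0.323$ and $\tau_p\to1/4$. It turns out that $\tau_p$ is the largest $\tau$ such that any $p+2$ of the quantiles $Q(1-s)$, $0<s\le\tau$, determine $\beta$ (Lemma~\ref{cheb}).

Let $\widehat\beta_n$ be a consistent estimator of $\beta$, for instance the ordinary least squares estimator. Let $\Sigma$ be the matrix $(C(s_i,s_j))$ evaluated at $\widehat\beta_n$. The generalized least squares estimator of $\alpha$ is
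\[\widehat\alpha_n^{(G)}=\lambda^\top y,\qquad\lambda=\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}e_1.\]
Zero entries are ignored when sign changes are counted.

\begin{thm}\label{main}
Let $p\ge1$ and $0<a<b\le\tau_p$. There is a $\delta=\delta(p,a,b)>0$ such that the following statements hold whenever $\max_{1\le k\le p}|\theta_k|\le\delta\alpha$.

\textup{(i)} $\inf_RV_R=V^*$, but no weight function attains the infimum.

\textup{(ii)} With probability tending to one, $\lambda$ has exactly $p+1$ sign changes. On this event choose points $t_1<\dots<t_{p+1}$, not on the grid, that separate its runs of constant sign. Let $T_n\in\T$ interpolate $-\log s$ at these points. Then the weights
\begin{equation}\label{weights}
w_j=\frac{\lambda_j}{-\log s_j-T_n(s_j)}
\end{equation}
are finite and nonnegative, $X^\top WX$ is invertible, and $\widehat\alpha_n^{(W)}=\widehat\alpha_n^{(G)}$. Moreover,
\[\sqrt n\big(\widehat\alpha_n^{(W)}-\alpha\big)\overset D\longrightarrow N(0,V^*).\]
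\end{thm}

Multiplying $g$ by a constant does not change $\lambda$. In the Pareto model we may therefore compute $\Sigma$ from $g(s)=1/s$, and one nonrandom array of weights is efficient for all $\alpha$.

The threshold is sharp, and the restriction on the $\theta_k$ cannot be dropped in general.

\begin{thm}\label{sharp}
\textup{(i)} In the Pareto model, for every $p\ge1$, there are arbitrarily short intervals $[a,b]$ with $a<\tau_p<b$ on which $\inf_RV_R>V^*$.

\textup{(ii)} For every even $p\ge4$ there are a distribution of the form \eqref{model}, with $g>0$ on $(0,1]$, and an interval $[a,b]\subset(0,\tau_p)$ such that $\inf_RV_R>V^*$.
\end{thm}

We do not determine the size of the loss in Theorem~\ref{sharp}, nor do we claim a loss on every interval with $b>\tau_p$. The proofs are given in Section~3. Their main step is a unimodality statement, Lemma~\ref{uni}.

\section{Comparison with simulation results}

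In the Pareto model the bound has a simple form. Let $K$ be the residual of the constant function $1$ after orthogonal projection in $L^2[a,b]$ onto the span of $s\sin(2\pi ks)$, $1\le k\le p$. Put $H(s)=sK(s)$. We show in Section~3 that
\begin{equation}\label{pareto}
V^*=\frac{\alpha^2}{\int_a^bK^2ds},\qquad\mu^*=\frac{H(a)\delta_a+H'ds-H(b)\delta_b}{\int_a^bK^2ds}.
\end{equation}

\citet{AV} simulated with $n=5000$, $a=0.001$ and $b=0.4$. Of their orders $p=1,2,3$, Theorem~\ref{main} covers $p=2$. For this order elementary integration gives
\[K(s)\approx1-2\pi s\,(0.8068\sin2\pi s+0.2602\sin4\pi s).\]
The measure $\mu^*$ changes sign near $0.088$, near $0.26$, and at the endpoint $b$.

Table~\ref{tab} compares the bound with their Table~1. The quantity $n\,\mathrm{MSE}/\alpha^2$ does not depend on $\alpha$ in the Pareto model, so we have averaged it over their fifteen rows. We have run no new simulations, and a comparison of finite-sample errors with a limiting variance is only indicative.

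\begin{table}[ht]
\centering
\caption{The Pareto model with $p=2$, $a=0.001$, $b=0.4$.}\label{tab}
\begin{tabular}{llc}
\hline
Weights&Quantity&Value\\\hline
$R(s)=1$&$n\,\mathrm{MSE}/\alpha^2$&18.6\\
$R(s)=s/500$&$n\,\mathrm{MSE}/\alpha^2$&13.0\\
Weights \eqref{weights}&$V^*/\alpha^2$&11.3\\\hline
\end{tabular}
\end{table}

\section{Proofs}

The only probabilistic tool is the weak convergence of the quantile process.

\begin{thm}[{\citealp[Corollary 21.5]{vdV}}]\label{qp}
Suppose that $F$ has a continuous positive density $f$ on a neighbourhood of $[Q(1-b),Q(1-a)]$. Then $\sqrt n(Q_n-Q)$ converges in distribution in $\ell^\infty[1-b,1-a]$ to $\mathbb B/f(Q)$, where $\mathbb B$ is a Brownian bridge.
\end{thm}

Since $g(s)=1/\{Q(1-s)f(Q(1-s))\}$, the delta method and the time symmetry of $\mathbb B$ give
\begin{equation}\label{weak}
Z_n:=\sqrt n\,\big(\log Q_n(1-\cdot)-\log Q(1-\cdot)\big)\overset D\longrightarrow g\mathbb B\quad\text{in }\ell^\infty[a,b].
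\end{equation}

Call $\mu$ \emph{unbiased} if $\int z\,d\mu=e_1$. Each $G_R\,ds$ is unbiased. The components of $z$ are linearly independent on every interval, so $J$ is positive definite. Integration by parts in \eqref{info} shows that
\begin{equation}\label{parts}
\int\chi\,d\mu^*=I(\phi^*,\chi),
\end{equation}
and hence $\mu^*$ is unbiased. Direct substitution gives $I(\chi,C(s,\cdot))=\chi(s)$. By the Cauchy--Schwarz inequality, every finite signed measure $\nu$ satisfies
\begin{equation}\label{cs}
\Big(\int\chi\,d\nu\Big)^2\le I(\chi,\chi)V(\nu).
\end{equation}
Also $\int C(s,t)\,d\mu^*(t)=\phi^*(s)$, and $\int\phi^*d\mu=V^*$ for unbiased $\mu$. Therefore
\begin{equation}\label{pyth}
V(\mu)=V^*+V(\mu-\mu^*)\quad\text{for every unbiased }\mu.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{crit}]
The inequality follows from \eqref{pyth}. Suppose that $V_{R_m}\to V^*$. Each $G_{R_m}$ is a positive multiple of $R_m\phi_m$, where $\phi_m=d_m^\top z$ and $|d_m|=1$. Along a subsequence, $\phi_m\to\phi\ne0$ in $\U$. For nonnegative $\zeta\in C^1[a,b]$, relations \eqref{cs} and \eqref{pyth} give
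\[\int\zeta\phi\,d\mu^*=\lim_m\int\zeta\phi_mG_{R_m}\,ds\ge0.\]
Thus $\phi\,d\mu^*\ge0$.

Conversely, let $\phi\,d\mu^*\ge0$ with $0\ne\phi\in\U$. The analytic function $G^*$ does not vanish identically. Otherwise $\phi^*$ would be $g$ times an affine function and would extend meromorphically to the plane, although its coefficient of $-\log s$ is $V^*>0$. Hence $\phi G^*>0$ on some nondegenerate compact interval $S\subset(a,b)$.

Choose $\chi\in\U$ with $\chi(a)=A$ and $\chi(b)=B$, and put $\phi_\eps=\phi+\eps\chi$ for $\eps>0$. Then $A\phi_\eps(a)>0$ if $A\ne0$, and similarly at $b$. Define
\[G_\eps=G^*1_{\{|\phi|\ge\sqrt\eps\}}+\frac A\rho1_{[a,a+\rho]}+\frac B\rho1_{[b-\rho,b]}.\]
Here $\rho=\rho(\eps)\to0$ is so small that $\phi_\eps$ has no zero on an end interval belonging to a nonzero atom. For small $\eps$, wherever one of the three terms is nonzero it has the sign of $\phi_\eps$, and $|\phi_\eps|$ is bounded away from zero there. Moreover, $G_\eps\,ds\to\mu^*$ weakly, with bounded total variation. Consequently
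\[c_\eps=\Big(\int_Szz^\top ds\Big)^{-1}\Big(e_1-\int_a^bzG_\eps\,ds\Big)\longrightarrow0,\]
and $\widetilde G_\eps=G_\eps+1_Sc_\eps^\top z$ is the density of an unbiased measure.

Let $R=\widetilde G_\eps/\phi_\eps$, with the value $0$ where the numerator vanishes. For small $\eps$ this function is bounded, piecewise continuous, nonnegative, and positive on $S$. So it is a weight function. Writing $\phi_\eps=d^\top z$, we get $Md=\int z\widetilde G_\eps\,ds=e_1$, whence $G_R=\widetilde G_\eps$. Since $C$ is continuous, $V_R\to V(\mu^*)=V^*$.
\end{proof}

The first part of this proof applies equally to arbitrary nonnegative weights $w_j$ on the grids. Thus, when the criterion fails, $V(\mu)-V^*$ is bounded away from zero over the coefficient measures $\mu$ of all WLS estimators, uniformly in $n$.

From now on we write $\omega=2\pi s$ and $x=\cos\omega$. For $0<s<1/2$ we have $u(x)=1/(\omega\sin\omega)$, which is the derivative of $-\log s$ with respect to $x$. The next lemma finds the range on which $\U$ is a Chebyshev space; see \citet{KS} for this notion.

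\begin{lem}\label{cheb}
For $-1<x<1$,
\begin{equation}\label{rep}
u(x)=\frac1{2(1-x)}+\int_0^\infty\frac{dy}{(\pi^2+y^2)(x+\cosh y)}.
\end{equation}
For odd $p$ the zero $\xi_p$ is unique, lies in $(-1,0)$ and tends to $0$. For every $p$, $u^{(p)}>0$ on $(\xi_p,1)$. A nonzero $\phi\in\U$ has at most $p+1$ zeros in $(0,\tau_p]$, those in the open interval being counted with multiplicity. If $\tau>\tau_p$, some nonzero $\phi\in\U$ has $p+2$ distinct zeros in $(0,\tau]$.
\end{lem}

\begin{proof}
Integrate $1/\{\zeta(\cos\zeta-x)\}$ around the strip $|\operatorname{Re}\zeta|<\pi$. The residues at $0,\omega,-\omega$ are $1/(1-x)$, $-u(x)$ and $-u(x)$. The horizontal sides contribute nothing in the limit, and the vertical sides contribute $-4\pi i$ times the integral in \eqref{rep}. This proves \eqref{rep}, and hence
\[\frac{u^{(k)}(x)}{k!}=\frac1{2(1-x)^{k+1}}+(-1)^k\int_0^\infty\frac{dy}{(\pi^2+y^2)(x+\cosh y)^{k+1}}.\]
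The derivatives of even order are positive. Those of odd order therefore increase strictly from $-\infty$ to $\infty$. They are positive at $0$, because $\int_0^\infty(\pi^2+y^2)^{-1}dy=1/2$. For fixed $x<0$ the first term tends to $0$ and the integral to $\infty$ as $k\to\infty$. This proves the assertions on $\xi_p$ and $u^{(p)}$.

As a function of $x$, an element of $\U\setminus\T$ has a nonzero multiple of $u^{(p)}$ as its derivative of order $p+1$. An element of $\T$ is a polynomial of degree at most $p$. The bound on the zeros follows by Rolle's theorem.

Let $\tau>\tau_p$. For odd $p$, the divided difference of $-\log s$ at $p+2$ distinct nearby values of $x$ changes sign as these values are moved across $\xi_p$. Where it vanishes, an element of $\T$ interpolates $-\log s$ at $p+2$ points. For even $p$, a polynomial of degree $p$ in $x$ can vanish at $2p\ge p+2$ points $s$ placed symmetrically and arbitrarily close to $1/2$.
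\end{proof}

\begin{lem}\label{uni}
Let $P$ be a polynomial of degree at most $p-1$ such that $u-P$ has $p$ distinct zeros $x_1,\dots,x_p$ in $(\xi_p,1)$. Put
\[H=\omega-\omega^2\sin\omega\,P(\cos\omega),\qquad0<\omega\le2\pi\tau_p.\]
Then $H$ has exactly $p$ zeros, all of them simple, and $HH''<0$ at every zero of $H'$.
\end{lem}

\begin{proof}
The point $\omega=\pi$ occurs only for even $p$. There $H=\pi$, $H'=1+\pi^2P(-1)$ and $H''=4\pi P(-1)$, so the assertion holds at this point.

Let $\omega<\pi$, and write $c=\cosh y$ and $\eta=1+x$. Newton's interpolation formula and \eqref{rep} give
\begin{equation}\label{factor}
H=\omega^2\sin\omega\,(u-P)=\omega^2\sqrt{\frac{1+x}{1-x}}\;\Lambda(x)\prod_{j=1}^p(x-x_j),
\end{equation}
where
\begin{gather*}
\Lambda(x)=(1-x)\,u[x_1,\dots,x_p,x]=\frac1{2\prod_j(1-x_j)}+(-1)^p\int_0^\infty\frac{(1-x)m(y)}{x+c}\,dy,\\
m(y)=\frac1{(\pi^2+y^2)\prod_j(x_j+c)}.
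\end{gather*}
The divided difference is positive by Lemma~\ref{cheb}. Hence $\Lambda>0$, which proves the statement on the zeros.

In the rest of the proof primes denote derivatives in $x$, except on the function $k$ below. Put $D=(\log|H|)'$. It suffices to show that $D'<0$ wherever $D=0$. By \eqref{factor},
\begin{align}
D&=\sum_j\frac1{x-x_j}-2u+\frac1{2\eta}+\frac1{2(1-x)}+\frac{\Lambda'}\Lambda,\label{D}\\
D'&=-\sum_j\frac1{(x-x_j)^2}-2u'-\frac1{2\eta^2}+\frac1{2(1-x)^2}+(\log\Lambda)'',\label{Dp}
\end{align}
and
\begin{equation}\label{Lder}
\Lambda'=(-1)^{p+1}\int_0^\infty\frac{(1+c)m}{(x+c)^2}\,dy,\qquad\Lambda''=2(-1)^p\int_0^\infty\frac{(1+c)m}{(x+c)^3}\,dy.
\end{equation}
We have $\eta/(x+c)\le2/(1+c)=\cosh^{-2}(y/2)$ and $\int_0^\infty\cosh^{-4}(y/2)\,dy=4/3$. So \eqref{rep} yields
\[-2u'\le-\frac1{(1-x)^2}+\frac8{3\pi^2\eta^2}.\]
Since $8/(3\pi^2)<1/2$, it follows that
\begin{equation}\label{crude}
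D'<-\sum_j\frac1{(x-x_j)^2}+(\log\Lambda)''.
\end{equation}

\emph{Case 1: $p$ is odd.} The function $\Lambda$ is positive and, by \eqref{Lder}, concave. Thus \eqref{crude} gives $D'<0$.

\emph{Case 2: $p$ is even and $x>\min_jx_j$.} Put $q=-\Lambda'/\Lambda>0$. By \eqref{Lder}, $\Lambda''/\Lambda\le2q/\eta$. Hence
\[(\log\Lambda)''\le\frac{2q}\eta-q^2\le\frac1{\eta^2}<\frac1{(x-\min_jx_j)^2},\]
and again $D'<0$.

\emph{Case 3: $p$ is even and $x<\min_jx_j$.} Here we need a finer bound on $\Lambda''$. Keep the notation $q$, and set
\[k(c)=\sqrt{1+c}\;m(y)=\frac{\sqrt2\cosh(y/2)}{\pi^2+y^2}\prod_j\frac1{x_j+c},\qquad\kappa=\sum_j\frac1{1+x_j}.\]
The function $k$ is decreasing, because $\sqrt{1+c}/(x_1+c)$ and the remaining factors of $m$ are. On the other hand,
\[\frac{\cosh(y/2)}{\pi^2+y^2}=\frac1{\pi^2}\prod_{i\ge2}\Big(1+\frac{y^2}{(2i-1)^2\pi^2}\Big)\]
is increasing. Therefore $0\le-k'\le\kappa k$ on $(1,\infty)$. The substitution $c=1+\eta v$ in \eqref{Lder} gives
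\[-\Lambda'=\eta^{-3/2}\int_0^\infty k(1+\eta v)\varrho(v)\,dv,\qquad\varrho(v)=\frac1{\sqrt v\,(1+v)^2}.\]
Both $\int\varrho$ and $\int v\varrho$ equal $\pi/2$. Since $k$ is decreasing,
\[\int_0^\infty k(1+\eta v)(v-1)\varrho\,dv=\int_0^\infty\{k(1+\eta v)-k(1+\eta)\}(v-1)\varrho\,dv\le0.\]
Differentiating the formula for $\Lambda'$ and using $-k'\le\kappa k$, we obtain
\begin{equation}\label{fine}
\frac{\Lambda''}\Lambda\le\Big(\frac3{2\eta}+\kappa\Big)q.
\end{equation}

Now suppose that $D(x)=0$. By \eqref{D}, $q=1/(2\eta)-r$, where
\[r=\sum_j\frac1{x_j-x}+2u-\frac1{2(1-x)}>\kappa+2u-\frac1{2(1-x)}>u.\]
The last step uses $u>1/\{2(1-x)\}$, which follows from \eqref{rep}. In particular $\kappa q\le\kappa/(2\eta)$. Also
\[-\frac1{2\eta^2}+\frac{3q}{2\eta}-q^2=-\frac r{2\eta}-r^2.\]
Inserting these facts and \eqref{fine} into \eqref{Dp}, we get
\begin{align*}
D'&\le-2u'+\frac1{2(1-x)^2}-\frac{r-\kappa}{2\eta}-r^2\\
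&\le-2u'+\frac1{2(1-x)^2}-\frac u\eta+\frac1{4(1-x^2)}-u^2.
\end{align*}
The definition of $u$ gives $u'=u^2+xu/(1-x^2)$ and $u^2\ge1/\{\pi^2(1-x^2)\}$. Hence
\[D'\le-3u^2+\frac1{4(1-x^2)}-\frac1{1-x}\Big(u-\frac1{2(1-x)}\Big)<\frac1{1-x^2}\Big(\frac14-\frac3{\pi^2}\Big)<0.\qedhere\]
\end{proof}

\begin{proof}[\bf Proof of \eqref{pareto} and Theorem \ref{main}]
We begin with the Pareto model. There $g=\alpha/s$, and the identity $(s\phi)'(s\chi)'=s^2\phi'\chi'+(s\phi\chi)'$ turns \eqref{info} into
\[\alpha^2I(\phi,\chi)=\int_a^bs^2\phi'\chi'\,ds+\frac b{1-b}\phi(b)\chi(b).\]
We have $I(\phi^*,\chi)=0$ for $\chi\in\T$. The choice $\chi=1$ gives $\phi^*(b)=0$, and the remaining choices give $-s\phi^{*\prime}=V^*K$. Now $V^*=I(\phi^*,\phi^*)$ yields the first formula in \eqref{pareto}. By \eqref{parts}, $\int\chi\,d\mu^*=-\alpha^{-2}V^*\int_a^bH\chi'\,ds$, which yields the second.

Let $b\le\tau_p$. We can write $K=1-\omega\sin\omega\,P(x)$ with $\deg P\le p-1$. This nonzero analytic function is orthogonal to $s\sin\omega$ times every polynomial of degree at most $p-1$ in $x$. So it has at least $p$ sign changes in $(a,b)$, and Lemma~\ref{uni} applies to $2\pi H$. Let $\sigma_1<\dots<\sigma_p$ be the zeros of $H$, and put $\sigma_0=a$, $\sigma_{p+1}=b$. Since $K(0)=1$, the sign of $H$ on $(\sigma_i,\sigma_{i+1})$ is $(-1)^i$.

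Keep these points fixed. Call a triple $(A_0,G,B_0)\in\mathbb R\times C^1[a,b]\times\mathbb R$ \emph{alternating} if
\begin{itemize}
\item $A_0>0$, $(-1)^{p+1}B_0>0$, and $(-1)^iG(\sigma_i)>0$ for $1\le i\le p$;
\item $(-1)^iG'<0$ at every zero of $G$ in $[\sigma_i,\sigma_{i+1}]$, for $0\le i\le p$.
\end{itemize}
By compactness of the intervals, the alternating triples form an open set. For such a triple, $(-1)^iG$ can change sign on $[\sigma_i,\sigma_{i+1}]$ only once, and only from plus to minus. Hence every sequence
\begin{equation}\label{seq}
A_0,\ G(r_1),\dots,G(r_l),\ B_0,\qquad a\le r_1<\dots<r_l\le b,
\end{equation}
has at most $p+1$ sign changes.

By \eqref{pareto} and Lemma~\ref{uni}, the triple $(A,G^*,B)$ is alternating in the Pareto model. In general this triple depends only on $(\theta_1/\alpha,\dots,\theta_p/\alpha)$, and it does so continuously. We can thus choose $\delta>0$ so that $g>0$ and the triple is alternating whenever $\max_k|\theta_k|\le\delta\alpha$. Fix such a $\beta$.

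Suppose first that $\widehat\beta_n$ is a nonrandom sequence tending to $\beta$, with corresponding functions $g_n$. Let $a_n$ and $b_n$ be the first and last grid points. The inverse of the matrix $(s_i\wedge s_j-s_is_j)$ has the quadratic form
\[\psi\longmapsto\frac{\psi^2(a_n)}{a_n}+n\sum_j\{\psi(s_{j+1})-\psi(s_j)\}^2+\frac{\psi^2(b_n)}{1-b_n}.\]
Consequently $X^\top\Sigma^{-1}X\to J$. The functions $\psi_n=e_1^\top(X^\top\Sigma^{-1}X)^{-1}z/g_n$ therefore converge to $\psi^*$, with all derivatives, on a neighbourhood of $[a,b]$. The same quadratic form shows that the first and last entries of $\lambda$ tend to $A$ and $B$. The other entries are $\lambda_j=G_n(s_j)/n$, where
\[G_n(s)=-\frac{n^2\{\psi_n(s+1/n)-2\psi_n(s)+\psi_n(s-1/n)\}}{g_n(s)}\longrightarrow G^*(s)\quad\text{in }C^1[a,b].\]
In particular $\mu_n=\sum_j\lambda_j\delta_{s_j}\to\mu^*$ weakly, with bounded total variation. By openness and \eqref{seq}, $\lambda$ has at most $p+1$ sign changes for large $n$. Since $X^\top\lambda=e_1$, the vector $\lambda$ is nonzero and annihilates all polynomials of degree at most $p$ in $x$. Hence it has exactly $p+1$ sign changes.

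By Lemma~\ref{cheb}, $\phi_n=-\log s-T_n$ changes sign at each $t_i$ and has no other zero in $(0,\tau_p]$. The nonzero products $\lambda_j\phi_n(s_j)$ thus have a common sign, which is positive because their sum is $1$. So the weights \eqref{weights} are finite and nonnegative. At least $p+2$ of them are positive, and Lemma~\ref{cheb} shows that $X^\top WX$ is invertible. Writing $\phi_n=d^\top z$, we have $WXd=\lambda$ and $X^\top WXd=e_1$. Therefore
\[WX(X^\top WX)^{-1}e_1=\lambda,\]
that is, $\widehat\alpha_n^{(W)}=\widehat\alpha_n^{(G)}$.

These conclusions hold for every nonrandom sequence tending to $\beta$. Hence they hold with probability tending to one for a consistent $\widehat\beta_n$. Furthermore, $\sqrt n(\widehat\alpha_n^{(G)}-\alpha)=\int Z_n\,d\mu_n$. By \eqref{weak} and the extended continuous mapping theorem, this converges in distribution to $\int g\mathbb B\,d\mu^*$, which is $N(0,V^*)$. This proves (ii).

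For (i), take $\widehat\beta_n=\beta$ and normalize the coefficient vector of $\phi_n$. Passing to a subsequential limit in $\phi_n\,d\mu_n\ge0$ gives a nonzero $\phi\in\U$ with $\phi\,d\mu^*\ge0$, and Theorem~\ref{crit} applies. Finally, $G_R\,ds\ne\mu^*$ because $A>0$. So $V_R>V^*$ for every $R$, by \eqref{cs} and \eqref{pyth}.
\end{proof}

The examples in Theorem~\ref{sharp} are obtained by shrinking the interval. Consider a family of problems indexed by $\eps\downarrow0$, with functions $g_\eps$ and intervals $[a_\eps,b_\eps]$ that shrink to a point of $(0,1)$. Let $\Delta=[t_-,t_+]$ be fixed. Let $s_\eps:\Delta\to[a_\eps,b_\eps]$ be smooth bijections such that $s_\eps'/\eps$ converges uniformly to a nonzero constant.

\begin{lem}\label{zoom}
Suppose that $\U$ has bases $f_{0,\eps},\dots,f_{p+1,\eps}$, whose first $p+1$ members span $\T$, such that
\[\psi_{i,\eps}:=(f_{i,\eps}/g_\eps)\circ s_\eps=\psi_i+O(\eps)\quad\text{in }C^1(\Delta),\]
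where $\psi_0=1,\psi_1,\dots,\psi_{p+1}$ are smooth and linearly independent. Let $K_0$ be the residual of $\psi_{p+1}'$ after projection in $L^2(\Delta)$ onto the span of $\psi_1',\dots,\psi_p'$, and put
\[\nu=K_0(t_-)\delta_{t_-}+K_0'\,dt-K_0(t_+)\delta_{t_+}.\]
If no nonzero $\psi$ in the span of the $\psi_i$ satisfies $\psi\,d\nu\ge0$, then $\inf_RV_R>V^*$ for all small $\eps$.
\end{lem}

\begin{proof}
Express \eqref{info} in terms of the functions $(\phi/g_\eps)\circ s_\eps$. After multiplication by a constant times $\eps$ it becomes
\[I_\eps(\psi,\chi)=\int_\Delta\psi'\chi'\,(1+o(1))\,dt+\eps\{k_-\psi(t_-)\chi(t_-)+k_+\psi(t_+)\chi(t_+)\},\]
where the $k_\pm$ have positive finite limits. Since $\phi^*$ is $I$-orthogonal to $\T$, it corresponds to a nonzero multiple of the function $\Psi_\eps=\psi_{p+1,\eps}+\sum_{i=0}^pc_i\psi_{i,\eps}$ that minimizes $I_\eps(\Psi_\eps,\Psi_\eps)$.

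The minimum is bounded. Hence $\|\Psi_\eps'\|_2=O(1)$ and $\|\Psi_\eps\|_\infty=O(\eps^{-1/2})$, so all $c_i$ are $O(\eps^{-1/2})$. It follows that
\[\Psi_\eps'=\psi_{p+1}'+\sum_{i=1}^pc_i\psi_i'+O(\eps^{1/2})\]
uniformly, and then that $c_1,\dots,c_p$ are bounded. In the normal equations $I_\eps(\Psi_\eps,\psi_{i,\eps})=0$ the boundary terms are $O(\eps^{1/2})$. Therefore $\Psi_\eps'\to K_0$, and
\[I_\eps(\Psi_\eps,\chi_\eps)\longrightarrow\int_\Delta K_0\chi'\,dt=-\int\chi\,d\nu\quad\text{if }\chi_\eps\to\chi\text{ in }C^1(\Delta).\]

Suppose that $\inf_RV_R=V^*$ along a sequence $\eps\to0$. By Theorem~\ref{crit} and \eqref{parts}, there are unit vectors $(d_{i,\eps})_i$ with $I_\eps(\Psi_\eps,\zeta\sum_id_{i,\eps}\psi_{i,\eps})\le0$ for all smooth $\zeta\ge0$. A subsequential limit gives a nonzero $\psi$ with $\psi\,d\nu\ge0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{sharp}]
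(i) Let $p$ be odd. Take $\Delta=[-1,1]$ and define $s_\eps\in(0,1/2)$ by $x=\xi_p+\eps(t-\gamma)$, where $\gamma\ne0$ is small and fixed. In $C^1(\Delta)$, $g\circ s_\eps$ is a constant plus $O(\eps)$. We have $u^{(p)}(\xi_p)=0<u^{(p+1)}(\xi_p)$. Taylor expansion of $-\log s$ in $x$ therefore shows that Lemma~\ref{zoom} applies with
\[\psi_i=t^i\quad(0\le i\le p),\qquad\psi_{p+1}=(t-\gamma)^{p+2}.\]
In terms of the monic Legendre polynomials $\ell_k$,
\[K_0=(p+2)\{\ell_{p+1}-(p+1)\gamma\ell_p\}.\]
For small $\gamma$ this polynomial has $p+1$ simple zeros in $(-1,1)$. So $K_0'$ has $p$ simple zeros there, and their sum is $p\gamma$. Also $K_0K_0'$ is negative at $-1$ and positive at $1$. Each atom of $\nu$ thus has the sign opposite to that of the adjacent density.

If $\psi\,d\nu\ge0$, then $\psi$ must vanish at $\pm1$ and at the zeros of $K_0'$. These $p+2$ points have sum $p\gamma$. But a nonzero element of the span with $p+2$ zeros is a nonzero multiple of $(t-\gamma)^{p+2}$ plus a polynomial of degree at most $p$. Its zeros have sum $(p+2)\gamma$. Hence $\psi=0$.

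Let $p$ be even. Take $s_\eps=1/2+\eps t$ and $\Delta=[-\gamma,1]$, where $\gamma<1$ is close to $1$. Using multiples of $(1+\cos2\pi s)^i$ and of $\log2s$, we can apply Lemma~\ref{zoom} with
\[\psi_i=t^{2i}\quad(0\le i\le p),\qquad\psi_{p+1}=t.\]
Now $1-K_0$ is the projection of $1$ onto the space $\mathcal O$ of odd polynomials of degree at most $2p-1$. Thus $\int_\Delta(1-K_0)v\,dt=\int_\gamma^1v\,dt$ for $v\in\mathcal O$. As $\gamma\uparrow1$, the polynomial $(1-K_0)/(1-\gamma)$ converges to the nonzero $k\in\mathcal O$ determined by $\int_{-1}^1kv\,dt=v(1)$, $v\in\mathcal O$.

Since $p\ge2$, we may take $v=t(1-t^2)$. This shows that $k$ takes both signs on $(0,1)$. So does $k'$, because $k(0)=0$. Hence, for $\gamma$ close to $1$, the even polynomial $K_0'$ changes sign at two points $\pm t^*$ with $0<t^*<\gamma$. If $\psi\,d\nu\ge0$, then $\psi(t^*)=\psi(-t^*)=0$, so the coefficient of $t$ in $\psi$ vanishes. Therefore $\int\psi\,d\nu=-\int K_0\psi'\,dt=0$. This forces $\psi K_0'\equiv0$, and $\psi=0$.

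(ii) Let $p=2m$ with $m\ge2$. Fix distinct $r_1,\dots,r_m\in(-1,1)$ and $\rho>0$, and put
\[h(t)=\prod_{i=1}^m\{(t-r_i)^2+\rho^2\}.\]
Let $U_k$ be the Taylor polynomial of $u$ of degree $k$ at $0$, and let $u_p=u^{(p)}(0)/p!>0$. The polynomial $P_\eps(x)=U_p(x)-u_p\eps^ph(x/\eps)$ has degree at most $p-1$ and tends to $U_{p-1}$. Define
\[\log Q(1-s)=-\log s-\int_0^{\cos2\pi s}P_\eps(v)\,dv,\qquad g_\eps(s)=\frac1s-2\pi\sin\omega\,P_\eps(x).\]

We check that $g_\eps>0$ on $(0,1]$ for small $\eps$, so that $Q$ is a quantile function. For $s<1/2$,
\[g_\eps=2\pi\sin\omega\,(u-P_\eps),\qquad u-P_\eps=u_p\eps^ph(x/\eps)+(u-U_p).\]
As $h(t)/(1+|t|^p)$ is bounded away from zero and $u-U_p=O(|x|^{p+1})$, this is positive on a fixed neighbourhood of $x=0$. Outside that neighbourhood $u-U_{p-1}$ is bounded below by a positive constant, since $u^{(p)}>0$ and $u\to\infty$ at $\pm1$. For $s\ge1/2$ it suffices that $P_\eps>0$ on $[-1,1]$. This holds for small $\eps$ because, by \eqref{rep},
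\[U_{p-1}(x)=\frac12\sum_{k<p}x^k+\int_0^\infty\frac{1-(x/\cosh y)^p}{(\pi^2+y^2)(x+\cosh y)}\,dy>0,\qquad|x|\le1.\]

Take $\Delta=[-1,1]$ and $x=\eps t$, so that the intervals shrink to $s=1/4$. Then $g_\eps\circ s_\eps=2\pi u_p\eps^p(h+O(\eps))$ in $C^1(\Delta)$. Lemma~\ref{zoom} applies, and the limiting space consists of the functions $v/h$ with $\deg v\le p+1$. Its nonzero elements have at most $p+1$ zeros. By partial fractions we may take $\psi_0=1$, $\psi_{p+1}=t$, and for $\psi_1,\dots,\psi_p$ the functions
\[E_1\Big(\frac{t-r_i}\rho\Big),\quad E_2\Big(\frac{t-r_i}\rho\Big),\qquad E_1(v)=\frac v{1+v^2},\quad E_2(v)=\frac1{1+v^2}.\]

As $\rho\to0$, the Gram matrix of their derivatives, multiplied by $\rho$, tends to a positive definite diagonal matrix. The inner products of these derivatives with $\psi_{p+1}'=1$ are $2\rho/(1-r_i^2)+o(\rho)$ for $E_1$ and $o(\rho)$ for $E_2$. The projection coefficients are therefore $\rho^2(d_i+o(1))$ with $d_i>0$, and $o(\rho^2)$, respectively. Hence, for fixed $v$,
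\[K_0'(r_i+\rho v)\longrightarrow-d_iE_1''(v)=-d_i\frac{2v(v^2-3)}{(1+v^2)^3}.\]
The limit changes sign three times. Fix $\rho$ so small that $K_0'$ has at least $3m$ sign changes. A function $\psi$ with $\psi\,d\nu\ge0$ vanishes at all of them, and $3m>p+1$. Thus $\psi=0$, and Lemma~\ref{zoom} completes the proof.
\end{proof}

\end{document}
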